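\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator{\BST}{BST}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Span}{Span}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of Sign Identification and Dual Autoregression\\ for Sparse Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

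\begin{document}
\maketitle

\begin{abstract}
Sparse Generalized Linear Models (GLM) are commonly fitted by proximal gradient descent or cyclic coordinate descent.
Massias, Vaiter, Gramfort and Salmon proved that, on non-degenerate problems, both solvers find the signs of the solution in finite time, and that their dual iterates then follow a Vector AutoRegressive (VAR) recursion.
In this paper, we derive both facts, for both solvers, from one scalar identity: a non-zero output of soft-thresholding lies exactly one threshold away from its input.
Taking the limit of this identity gives sign identification, and subtracting the limit from it gives the recursion.
The proof uses no auxiliary identification result, no margin estimate and no rank condition.
The method also yields an asymptotic VAR for the multitask Lasso when the active features are linearly independent.
\end{abstract}

\section{Introduction}

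The Lasso \citep{Tibshirani96} and its extensions to other losses select variables by setting coefficients exactly to zero.
Iterative solvers inherit this property: they typically settle on a sign pattern after finitely many steps, and behave very regularly from then on.
\emph{Dual extrapolation} \citep{Massias18}, which builds on the acceleration scheme of \citet{Scieur16}, turns this regularity into tight certificates of optimality.

Its theoretical basis is due to \citet{Massias20}.
Their main theorem (Thm.~9) states that proximal gradient descent (PG) and cyclic coordinate descent (CD) identify the signs of a non-degenerate solution.
They deduce that the dual iterates form a VAR sequence, exactly for the Lasso (Prop.~10) and asymptotically for other losses (Prop.~17).
For CD, their proof of the theorem combines the equicorrelation set, a saturation gap and a refined non-expansiveness inequality of \citet[Lemma~3.2]{Hale08}.
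For PG, it invokes \citet[Thm.~4.5]{Hale08}.

Other proofs of identification fall into two families:
\begin{itemize}
\item \emph{Geometric proofs} exhibit a convergent sequence of subgradients and apply a general theorem, on partly smooth functions \citep{Hare04,Liang17,Klopfenstein20} or on mirror-stratifiable ones \citep[Thm.~1]{Fadili18}.
\item \emph{Neighborhood proofs}, which go back to \citet{Bertsekas76}, check that near the solution, zero satisfies the optimality condition of the proximal subproblem, and conclude because that subproblem has a unique solution \citep{Nutini17,Nutini19,Bertrand22}. \citet{Iutzeler20} take the resulting stability of the proximal operator as their hypothesis.
\end{itemize}
The shortest proof we know that covers both solvers is that of \citet[Prop.~10]{Bertrand22}.
It stops at identification.
For the VAR behavior of the dual iterates of a GLM, the only proof we know is the original one, which expands each coordinate update and then conjugates by the square root of the Hessian.

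In this paper, we work only with the \emph{non-zero} coordinates of the iterates, on which the update is an equation rather than an inclusion.
The resulting proof:
\begin{itemize}
\item obtains identification by comparing the two sides of that equation, with no gap, neighborhood, proximal subproblem or manifold;
\item obtains the VAR recursion from the same equation, with no term-by-term expansion and no square root or inverse of the Hessian;
\item treats PG and CD together, and uses neither convexity nor the values of the step sizes.
\end{itemize}

The ingredients are not new.
The equation is the $\ell_1$ case of the subgradient inclusion from which the geometric proofs start, and \citet{Fadili18} is the closest in spirit; our point is that here nothing is needed after it.
Differentiating a whole epoch by the chain rule was done for primal iterates by \citet{Klopfenstein20} and \citet{Bertrand21}.
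For identification alone, the saving over \citet{Bertrand22} is modest, since their argument is already brief.
The larger saving is that a single equation carries the whole result.

Section~\ref{sec:framework} sets up the problem and proves sign identification.
The VAR property is proved for the Lasso in Section~\ref{sec:lasso} and for other losses in Section~\ref{sub:glm}, which completes the main argument.
The rest of the paper gives complements on the VAR matrix, the multitask Lasso and the convergence hypothesis.

\paragraph{Notation}
We write $[p]=\{1,\dots,p\}$.
The design matrix $X\in\R^{n\times p}$ has columns $x_1,\dots,x_p$, and $X_\cS$ keeps those indexed by $\cS\subset[p]$.
Iterates carry superscripts, and $\nabla_j$ is the $j$-th partial derivative.
The function $\sign$ acts entry-wise, with $\sign(0)=0$.
Soft-thresholding is $\ST(z,\nu)=\sign(z)\max(0,|z|-\nu)$.
The Euclidean norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\|v\|_D^2=v^\top Dv$.
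Finally, $u_t=o(v_t)$ means that for every $\epsilon>0$ one has $\|u_t\|\le\epsilon\|v_t\|$ for all large $t$.

\section{Sparse GLMs, their solvers and sign identification}
\label{sec:framework}

The setting is that of \citet{Massias20}.

\begin{definition}[Sparse GLM]
Let $\lambda>0$, and let $f_1,\dots,f_n:\R\to\R$ be convex with $1/\gamma$-Lipschitz derivatives.
Put $F(r)=\sum_i f_i(r_i)$ and $f(\beta)=F(X\beta)$, so that $\nabla_jf(\beta)=x_j^\top\nabla F(X\beta)$.
The associated sparse GLM is the problem
\begin{equation}\label{eq:glm}
  \min_{\beta\in\R^p}\ \cP(\beta), \qquad \cP(\beta)=f(\beta)+\lambda\|\beta\|_1 .
\end{equation}
\end{definition}

An epoch of either solver computes, for $j=1,\dots,p$,
\begin{equation}\label{eq:update}
  \beta^{(t+1)}_j=\ST\big(\beta^{(t)}_j-\tau_j\nabla_jf(\beta^{(t,j)}),\ \tau_j\lambda\big),
\end{equation}
where the gradient is evaluated at
\[
  \beta^{(t,j)}=\beta^{(t)} \ \text{ for PG},
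  \qquad
  \beta^{(t,j)}=\big(\beta^{(t+1)}_1,\dots,\beta^{(t+1)}_{j-1},\beta^{(t)}_j,\dots,\beta^{(t)}_p\big) \ \text{ for CD}.
\]
The \emph{standard step sizes} are $\tau_j=\gamma/\|X\|_2^2$ for PG and $\tau_j=\gamma/\|x_j\|^2$ for CD, the denominators being assumed non-zero.
Unless stated otherwise, any fixed $\tau_j>0$ are allowed.

\begin{assumption}[Non-degeneracy]\label{ass:nd}
The solution $\hat\beta$ of Problem~\eqref{eq:glm} satisfies $-\nabla f(\hat\beta)/\lambda\in\relint\partial\|\cdot\|_1(\hat\beta)$.
In coordinates, $|\nabla_jf(\hat\beta)|<\lambda$ whenever $\hat\beta_j=0$.
\end{assumption}

\begin{theorem}[{Sign identification; \citealp[Thm.~9]{Massias20}}]\label{thm:sign}
Let the iterates $\beta^{(t)}$ of PG or CD converge to $\hat\beta$, and let Assumption~\ref{ass:nd} hold.
Then there is an epoch $T$ such that $\sign(\beta^{(t)})=\sign(\hat\beta)$ for all $t\ge T$.
\end{theorem}

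\begin{proof}
Fix $j\in[p]$.
If $u=\ST(z,\nu)$ is non-zero, then $z-u=\nu\sign(u)$.
So whenever $\beta^{(t+1)}_j\neq0$,
\begin{equation}\label{eq:key}
  \boxed{\ \lambda\sign\big(\beta^{(t+1)}_j\big)=\frac{\beta^{(t)}_j-\beta^{(t+1)}_j}{\tau_j}-\nabla_jf(\beta^{(t,j)}).\ }
\end{equation}
The left-hand side is $\pm\lambda$, and the right-hand side tends to $-\nabla_jf(\hat\beta)$.
If $\hat\beta_j=0$, this limit is not $\pm\lambda$, so $\beta^{(t+1)}_j\ne0$ for only finitely many $t$.
If $\hat\beta_j\neq0$, then $\beta^{(t)}_j$ eventually has the sign of its limit.
\end{proof}

The only property of $f$ used here is the continuity of $\nabla f$ at $\hat\beta$.
Convergence of the iterates is a hypothesis, as it is in \citet{Massias20}, \citet{Klopfenstein20} and \citet{Bertrand22}.
Section~\ref{sec:noconv} gives a version without it.

\section{An exact recursion: the Lasso case}
\label{sec:lasso}

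We turn to the \emph{dual iterates} $r^{(t)}=X\beta^{(t)}$, whose limit is $\hat r=X\hat\beta$.

\begin{definition}[VAR sequences]
A sequence $(r^{(t)})$ is a \emph{VAR sequence} if $r^{(t+1)}=Ar^{(t)}+b$ for a fixed matrix $A$ and a fixed vector $b$.
A sequence with limit $\hat r$ is an \emph{asymptotic VAR sequence} if $r^{(t+1)}-Ar^{(t)}-b=o(r^{(t)}-\hat r)$ for some $A$ and $b$.
\end{definition}

We say that the solver is \emph{in the identified regime from epoch $T$} if $\beta^{(t)}\to\hat\beta$ and $\sign(\beta^{(t)})$ is constant for $t\ge T$.
Theorem~\ref{thm:sign} provides such a $T$, and what follows holds for any of them, including the smallest.
Let $\cS=\{j_1<j_2<\dots\}$ be the common support of these iterates, and set
\[
  \text{PG:}\quad m=1,\ \ M_1=\sum_{j\in\cS}\tau_jx_jx_j^\top;
  \qquad\quad
  \text{CD:}\quad m=|\cS|,\ \ M_k=\tau_{j_k}x_{j_k}x_{j_k}^\top\ \ (k\in[m]).
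\]
Empty products and compositions are the identity.
The next lemma holds for every loss.

\begin{lemma}[The dual recursion]\label{lem:rec}
In the identified regime, for all $t\ge T$,
\begin{equation}\label{eq:rec}
  r^{(t+1)}=\Phi_m\circ\dots\circ\Phi_1(r^{(t)}),
  \qquad\text{where}\quad
  \Phi_k(r)=r-M_k\big(\nabla F(r)-\nabla F(\hat r)\big).
\end{equation}
\end{lemma}

\begin{proof}
Coordinates outside $\cS$ do not move.
For $j\in\cS$, Equation~\eqref{eq:key} holds for all $t\ge T$ with a constant left-hand side.
Its right-hand side is therefore equal to its own limit $-\nabla_jf(\hat\beta)$, that is,
\[
  \beta^{(t+1)}_j-\beta^{(t)}_j=-\tau_jx_j^\top\big(\nabla F(X\beta^{(t,j)})-\nabla F(\hat r)\big).
\]
Multiplying by $x_j$ gives the change in $X\beta$ due to coordinate $j$.
PG makes these changes simultaneously and CD makes them in turn, which is~\eqref{eq:rec}.
\end{proof}

\begin{proposition}[{VAR for the Lasso; \citealp[Prop.~10]{Massias20}}]\label{prop:lasso}
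Let $F(r)=\frac12\|y-r\|^2$ with $y\in\R^n$.
In the identified regime of PG or CD, $(r^{(t)})_{t\ge T}$ is a VAR sequence, with $A=(\Id_n-M_m)\cdots(\Id_n-M_1)$ and $b=(\Id_n-A)\hat r$.
\end{proposition}

\begin{proof}
Here $\nabla F(r)-\nabla F(\hat r)=r-\hat r$, so $\Phi_k(r)-\hat r=(\Id_n-M_k)(r-\hat r)$.
\end{proof}

\section{Other generalized linear models}

\subsection{Asymptotic VAR for $\ell_1$ regularization}
\label{sub:glm}

\begin{proposition}[{VAR for sparse GLMs; \citealp[Prop.~17]{Massias20}}]\label{prop:glm}
Suppose that $D=\diag(f_1''(\hat r_1),\dots,f_n''(\hat r_n))$ exists.
In the identified regime of PG or CD, $(r^{(t)})$ is an asymptotic VAR sequence, with
\begin{equation}\label{eq:A}
  A=(\Id_n-M_mD)\cdots(\Id_n-M_1D),\qquad b=(\Id_n-A)\hat r .
\end{equation}
\end{proposition}

\begin{proof}
Each $\Phi_k$ fixes $\hat r$ and has derivative $\Id_n-M_kD$ there.
By the chain rule, their composition fixes $\hat r$ and has derivative $A$ there.
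Hence $r^{(t+1)}-\hat r=A(r^{(t)}-\hat r)+o(r^{(t)}-\hat r)$.
\end{proof}

This completes the main argument.
No rank condition on $X_\cS$ appears, because the recursion~\eqref{eq:rec} involves $r$ alone before any derivative is taken.

\begin{remark}[On the hypotheses]
The original proof also takes place in the identified regime, and uses both $D$ and $D^{-1/2}$.
We do not need $D$ to be invertible, but its existence cannot be dropped.

To see this, take $n=p=1$ and $X=\lambda=\gamma=\tau_1=1$.
Let $e_0=1$, and let $e_{t+1}/e_t$ alternate between $1/2$ and $1/3$.
Let $\varphi$ be continuous, constant on $(-\infty,0]$ and on $[1,\infty)$, and affine between consecutive $e_t$, with $\varphi(e_t)=e_{t+1}$.
Its slopes are $0$, $2/3$ and $1/4$, so $f_1'(1+e)=-1+e-\varphi(e)$ defines an admissible loss.
Started at $2$, the iterates are $1+e_t$, and they converge to the non-degenerate solution $1$.
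They are not an asymptotic VAR sequence, since $e_{t+1}/e_t$ has no limit.
\end{remark}

\subsection{The VAR matrix}

Extrapolation requires $A$ to contract the errors $r^{(t)}-\hat r$, which lie in $V=\Span(x_j:j\in\cS)$.
\citet{Massias20} address this in Lemmas~13 and~14 and Propositions~15 and~18.
Their argument for Lemma~13, which is classical for products of projections \citep{Halperin62}, settles the whole question when it is run in the norm $\|\cdot\|_D$.
For the Lasso, $D=\Id_n$.

\begin{proposition}\label{prop:spec}
Use the standard step sizes and suppose that $D\succ0$.
Let $A$ and $b$ be as in~\eqref{eq:A}, and let $W=\Ker(X_\cS^\top D)$ be the $D$-orthogonal complement of $V$.
Then $A$ is the identity on $W$, it maps $V$ into $V$ with operator norm less than $1$ for $\|\cdot\|_D$, and $b\in V$.
In particular, $\Ker(\Id_n-A)=W$, and every eigenvalue of $A$ other than $1$ has modulus less than $1$.
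\end{proposition}

\begin{proof}
Each factor $\Id_n-M_kD$ fixes $W$ pointwise and changes any vector by an element of $V$.
The same is then true of $A$, so $AV\subset V$ and $b\in V$.

We have $0\preceq M_k\preceq\gamma\Id_n$ and $D\preceq\Id_n/\gamma$, hence $M_kDM_k\preceq M_k^2/\gamma\preceq M_k$.
Expanding the square gives
\[
  \|v-M_kDv\|_D^2\le\|v\|_D^2-(Dv)^\top M_k(Dv).
\]
Thus a factor strictly shortens $v$ unless $M_kDv=0$, in which case it fixes $v$.
It follows that $\|Av\|_D<\|v\|_D$ unless $M_kDv=0$ for all $k$, that is, unless $v\in W$.
Compactness of the unit sphere of $V$ gives the bound on the norm, and the last claims follow from $\R^n=V\oplus W$.
\end{proof}

\begin{remark}
The orthogonality of $b$ and $\Ker(\Id_n-A)$ in \citet[Prop.~18]{Massias20} must be understood for the $D$-inner product, as above.
It can fail for the Euclidean one.
Take $p=1$, $x_1=(1,1)^\top$, $f_1(u)=(u-2)^2/2$, $f_2(u)=(u-2)^2/4$ and $\lambda=3/2$.
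Then $\hat\beta=1$ and $b=\frac32\tau_1(1,1)^\top$, while the kernel is spanned by $(1,-2)^\top$.
\end{remark}

\subsection{The multitask case}

For $Y\in\R^{n\times q}$, the multitask Lasso minimizes $\frac12\|Y-XB\|_F^2+\lambda\sum_j\|B_j\|$ over matrices $B\in\R^{p\times q}$ with rows $B_j$.
Block coordinate descent is the CD update~\eqref{eq:update} applied to rows, with $\nabla_jf(B)=x_j^\top(XB-Y)$ and with $\ST$ replaced by
\[
  \BST(z,\nu)=\max(0,1-\nu/\|z\|)\,z,\qquad \BST(0,\nu)=0 .
\]
\citet{Massias20} observed that extrapolation works for this model, but left its justification open, because the linearized update is not a left multiplication by an $n\times n$ matrix.
Since extrapolation only forms linear combinations of iterates with scalar coefficients, we may view $XB^{(t)}$ as a vector of $\R^{nq}$.

\begin{proposition}[VAR for the multitask Lasso]
Let the iterates $B^{(t)}$ of block coordinate descent converge to $\hat B$, with row support $\cS$.
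Suppose that $\|x_j^\top(Y-X\hat B)\|<\lambda$ for all $j\notin\cS$.
Then $B^{(t)}$ has row support $\cS$ for all large $t$.
If moreover $X_\cS$ has full column rank, then $(XB^{(t)})$ is an asymptotic VAR sequence in $\R^{nq}$.
\end{proposition}

\begin{proof}
Equation~\eqref{eq:key} holds for non-zero rows, with $\sign(u)$ read as $u/\|u\|$.
Its left-hand side has norm $\lambda$, so the first claim follows as in Theorem~\ref{thm:sign}.

For $j\in\cS$, put $\hat z_j=\hat B_j-\tau_j\nabla_jf(\hat B)$.
The limit of the update is $\BST(\hat z_j,\tau_j\lambda)=\hat B_j\ne0$.
Hence $\|\hat z_j\|>\tau_j\lambda$, and $\BST(\cdot,\tau_j\lambda)$ is smooth near $\hat z_j$.
With the rows outside $\cS$ held at zero, the update of row $j$ is therefore a map of $B_\cS$ that fixes $\hat B_\cS$ and is differentiable there.
So is the composition $\Psi$ of these updates.
If $G$ is a left inverse of $X_\cS$, then for large $t$ an epoch acts on $R=XB$ by $R\mapsto X_\cS\Psi(GR)$.
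This map fixes $X\hat B$ and is differentiable there, and we conclude as in Proposition~\ref{prop:glm}.
\end{proof}

\section{Identification without a convergence hypothesis}
\label{sec:noconv}

Convergence of CD iterates is delicate when the solution is not unique.
For losses that are bounded below, such as the squared, logistic and Huber losses, identification does not depend on it.

\begin{proposition}
Use the standard step sizes.
Suppose that the $f_i$ are bounded below and that every solution of Problem~\eqref{eq:glm} satisfies Assumption~\ref{ass:nd}.
Then all solutions have the same sign vector $s$, and every run of PG or CD satisfies $\sign(\beta^{(t)})=s$ for all large $t$.
\end{proposition}

\begin{proof}
The objective $\cP$ is convex and coercive, so its set of minimizers is non-empty and convex.
By the optimality conditions and Assumption~\ref{ass:nd}, a solution $\beta$ has $\beta_j=0$ if and only if $|\nabla_jf(\beta)|<\lambda$.
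Each of the conditions $\beta_j>0$, $\beta_j<0$ and $\beta_j=0$ thus defines a relatively open subset of the solution set.
By connectedness, the sign is constant on that set.

A PG iteration or a coordinate update $\beta\mapsto\beta^+$ with step $\tau$ minimizes, over the coordinates it acts on, the function
\[
  u\mapsto f(\beta)+\nabla f(\beta)^\top(u-\beta)+\tfrac1{2\tau}\|u-\beta\|^2+\lambda\|u\|_1 .
\]
Along these coordinates it is a $1/\tau$-strongly convex upper bound of $\cP$, exact at $\beta$.
Hence $\cP(\beta^+)\le\cP(\beta)-\|\beta^+-\beta\|^2/(2\tau)$.
So the iterates are bounded and $\beta^{(t+1)}-\beta^{(t)}\to0$.

Suppose that $\sign(\beta^{(t+1)})\ne s$ for infinitely many $t$.
Along a subsequence of these epochs, $\beta^{(t)}$ has a limit $\bar\beta$, which is also the limit of $\beta^{(t+1)}$ and of every $\beta^{(t,j)}$.
The limit of~\eqref{eq:update} reads $\bar\beta_j=\ST(\bar\beta_j-\tau_j\nabla_jf(\bar\beta),\tau_j\lambda)$ for all $j$.
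These are the optimality conditions, so $\bar\beta$ is a solution.
The proof of Theorem~\ref{thm:sign}, read along the subsequence, gives $\sign(\beta^{(t+1)})=\sign(\bar\beta)=s$ eventually, a contradiction.
\end{proof}

\section*{Conclusion}

Sign identification and the VAR behavior of dual iterates both follow from Equation~\eqref{eq:key}.
Off the support, its two sides are eventually incompatible, so the coefficient vanishes.
On the support, both sides are eventually constant, which gives a recursion in $X\beta$ alone.
We have not determined whether the rank condition can be removed for the multitask Lasso, where the left-hand side ranges over a sphere and need not become constant.

\begin{thebibliography}{16}

\bibitem[Bertrand and Massias(2021)]{Bertrand21}
Q.~Bertrand and M.~Massias.
\newblock Anderson acceleration of coordinate descent.
\newblock In \emph{AISTATS}, 2021.

\bibitem[Bertrand et~al.(2022)]{Bertrand22}
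Q.~Bertrand, Q.~Klopfenstein, P.-A. Bannier, G.~Gidel, and M.~Massias.
\newblock Beyond L1: Faster and better sparse models with skglm.
\newblock In \emph{NeurIPS}, 2022.

\bibitem[Bertsekas(1976)]{Bertsekas76}
D.~P. Bertsekas.
\newblock On the Goldstein--Levitin--Polyak gradient projection method.
\newblock \emph{IEEE Trans. Autom. Control}, 21(2):174--184, 1976.

\bibitem[Fadili et~al.(2018)]{Fadili18}
J.~Fadili, J.~Malick, and G.~Peyr\'e.
\newblock Sensitivity analysis for mirror-stratifiable convex functions.
\newblock \emph{SIAM J. Optim.}, 28(4):2975--3000, 2018.

\bibitem[Hale et~al.(2008)]{Hale08}
E.~Hale, W.~Yin, and Y.~Zhang.
\newblock Fixed-point continuation for $\ell_1$-minimization: Methodology and convergence.
\newblock \emph{SIAM J. Optim.}, 19(3):1107--1130, 2008.

\bibitem[Halperin(1962)]{Halperin62}
I.~Halperin.
\newblock The product of projection operators.
\newblock \emph{Acta Sci. Math. (Szeged)}, 23:96--99, 1962.

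\bibitem[Hare and Lewis(2004)]{Hare04}
W.~L. Hare and A.~S. Lewis.
\newblock Identifying active constraints via partial smoothness and prox-regularity.
\newblock \emph{J. Convex Anal.}, 11(2):251--266, 2004.

\bibitem[Iutzeler and Malick(2020)]{Iutzeler20}
F.~Iutzeler and J.~Malick.
\newblock Nonsmoothness in machine learning: specific structure, proximal identification, and applications.
\newblock arXiv:2010.00848, 2020.

\bibitem[Klopfenstein et~al.(2020)]{Klopfenstein20}
Q.~Klopfenstein, Q.~Bertrand, A.~Gramfort, J.~Salmon, and S.~Vaiter.
\newblock Model identification and local linear convergence of coordinate descent.
\newblock arXiv:2010.11825, 2020.

\bibitem[Liang et~al.(2017)]{Liang17}
J.~Liang, J.~Fadili, and G.~Peyr\'e.
\newblock Activity identification and local linear convergence of forward--backward-type methods.
\newblock \emph{SIAM J. Optim.}, 27(1):408--437, 2017.

\bibitem[Massias et~al.(2018)]{Massias18}
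M.~Massias, A.~Gramfort, and J.~Salmon.
\newblock Celer: a fast solver for the Lasso with dual extrapolation.
\newblock In \emph{ICML}, 2018.

\bibitem[Massias et~al.(2020)]{Massias20}
M.~Massias, S.~Vaiter, A.~Gramfort, and J.~Salmon.
\newblock Dual extrapolation for sparse generalized linear models.
\newblock \emph{J. Mach. Learn. Res.}, 21, 2020. arXiv:1907.05830.

\bibitem[Nutini et~al.(2017)]{Nutini17}
J.~Nutini, I.~Laradji, and M.~Schmidt.
\newblock Let's make block coordinate descent converge faster: Faster greedy rules, message-passing, active-set complexity, and superlinear convergence.
\newblock arXiv:1712.08859, 2017.

\bibitem[Nutini et~al.(2019)]{Nutini19}
J.~Nutini, M.~Schmidt, and W.~Hare.
\newblock ``Active-set complexity'' of proximal gradient: How long does it take to find the sparsity pattern?
\newblock \emph{Optim. Lett.}, 13:645--655, 2019.

\bibitem[Scieur et~al.(2016)]{Scieur16}
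D.~Scieur, A.~d'Aspremont, and F.~Bach.
\newblock Regularized nonlinear acceleration.
\newblock In \emph{NIPS}, pages 712--720, 2016.

\bibitem[Tibshirani(1996)]{Tibshirani96}
R.~Tibshirani.
\newblock Regression shrinkage and selection via the lasso.
\newblock \emph{J. R. Stat. Soc. Ser. B}, 58(1):267--288, 1996.

\end{thebibliography}

\end{document}
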